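\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}

\begin{document}
\title{A More Than Quadratic Gap to the Cut-Set Bound for the Symmetric Gaussian Primitive Diamond Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gaussian diamond channel in which two relays see the transmitter through the same filter, with independent noises of equal power, and reach the destination over fronthaul links of finite rate. Decode and forward meets the cut-set bound until the total fronthaul rate equals the capacity of one relay's channel. When the total rate exceeds this threshold by $\delta$, the best known converse places the capacity only order $\delta^2$ below the cut-set bound. We prove that the gap is at least a constant times $\delta^2\log(1/\delta)$, for arbitrary codebooks and relay mappings. Hence, for the flat channel with equal links and at every signal to noise ratio, the bound of Wu, \"Ozg\"ur, Peleg and Shamai underestimates the gap by an unbounded factor as $\delta\to0$. For any fixed number of such relays, the ratio of the gap to $\delta^2$ also tends to infinity. The improvement is asymptotic, and the exact order of the gap is not determined.
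\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} the uplink of a cloud radio access network, relays that cannot talk to each other describe their observations to a central processor over digital links. The smallest such network is the primitive version of the diamond channel \cite{schein}, \cite{sanderovich}. A single-letter capacity formula is known when the relays are oblivious of the codebook \cite{aguerri}. For relays that know the codebook, Katz, Peleg and Shamai \cite{katz} optimized the combination of decode and forward (DF) with compress and forward over a filtered Gaussian channel. DF is optimal at low fronthaul rates. Their achievable rate separates from the upper bounds at the DF threshold, the rate at which a single relay can no longer decode. This paper concerns the price of passing that threshold.

The best upper bound we know of is due to Wu, \"Ozg\"ur, Peleg and Shamai \cite{wops}. It builds on the converses for the primitive relay channel in \cite{wuozgur} and \cite{wbo}, for which \cite{liu} and \cite{egn} give other approaches. G\"und\"uz, Liu and Liu \cite{gll} recently adapted the method of \cite{egn} to the diamond channel and found that in the Gaussian case it returns exactly the bound of \cite{wops}. These arguments share a quadratic law: to exceed the capacity of one relay's channel by $\delta$, the relays must spend a fronthaul rate of at least order $\delta^2$ on describing noise. The law is obtained by giving the destination the complete observation of one of the relays.

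We show that the cost is larger when both observations must be described. It is at least of order $\delta^2\log(1/\delta)$, for every common filter. The main step is an estimation inequality. Suppose that two conditionally independent copies of a message determine the codeword, and that the message can be decoded from a Gaussian observation. Then one copy and a slightly noisier observation already estimate the codeword with small mean square error. To prove this we resample the codeword from its posterior given one copy. The resulting observation still reveals that copy, but it confuses a decoder that holds the other one.

Posterior resampling is the step of the Markov chains associated with stochastic localization \cite{cheneldan}. Choosing a signal to noise ratio (SNR) at which the estimation error varies slowly is in the spirit of \cite{montanari}, and two conditionally independent looks were used to bound estimation errors in \cite{reeves}.

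The rest of this section gives the system model. Section \ref{sec_prelim} collects known bounds and the tools that we need. Section \ref{sec_messages} presents the estimation inequality and converts it to an entropy inequality for the relay messages. Section \ref{sec_flat} derives the capacity bound for a flat response and compares it with \cite{wops}. Section \ref{sec_selective} treats general filters, Section \ref{sec_many} treats more than two relays, and Section \ref{sec_conclusions} concludes. The longer proofs are in the appendices.

\subsection{System model}
Rates are in nats per real channel use. A uniform message from a set of size $\lceil e^{nR}\rceil$ is mapped to a codeword $x\in\mathbb{R}^n$, with average energy at most $nP$, where $P>0$. Relay $i$ receives
\begin{equation}
Y_i=X+Z_i,\qquad X=\mathsf{H}_nx .
\end{equation}
The noises $Z_i\sim N(0,I_n)$ are independent of each other and of the message. The matrix $\mathsf{H}_n=(h_{k-l})$ is the Toeplitz matrix of a nonzero, real, absolutely summable impulse response with frequency response $H(f)$. It is the same for all relays, and the flat case is $\mathsf{H}_n=I_n$. This is the sampled form of the model in \cite{katz}.

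Relay $i$ sends an index $J_i=f_i(Y_i)$ with at most $\lceil e^{nC_i}\rceil$ values. The mappings $f_i$ are arbitrary and may depend on the codebook. The destination decodes from the indices. The capacity $R^*$ is the supremum of the rates achievable with vanishing average error probability. There are two relays, except in Section \ref{sec_many}, and $C_\Sigma=\sum_iC_i$.

\section{Preliminaries}
\label{sec_prelim}
\subsection{Decode and forward}
The capacity of the channel to one relay is the water-pouring value
\begin{equation}
\label{waterpouring}
R_{DF}=\max_{S}\int_{-1/2}^{1/2}\tfrac12\ln\left(1+S(f)|H(f)|^2\right)df ,
\end{equation}
where $S\geq0$ and $\int S\leq P$. It is also the limit of $n^{-1}\sup I(X;Y_1)$ under the power constraint \cite{gallager}, \cite{gray}. In the flat case $R_{DF}=\frac12\ln(1+P)$.

If $C_\Sigma\leq R_{DF}$, the relays decode and forward disjoint parts of the message, so $R^*=C_\Sigma$. We therefore consider
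\begin{equation}
\delta=C_\Sigma-R_{DF}>0
\end{equation}
and call $C_\Sigma-R^*$ the \emph{gap}. For small $\delta$ and equal links, $C_\Sigma$ is the value of the cut-set bound.

\subsection{Upper bounds}
For the flat channel, the bound of \cite{wops} has the following equivalent form \cite[Theorem 5 and Lemma 2]{gll}. It is the supremum $R_{UB}$ of the rates satisfying, for both orders of $\{i,j\}=\{1,2\}$,
\begin{align}
R&\leq I(X;Y_j)+C_i-I(A_i;Y_i|X),\nonumber\\
R&\leq I(X;Y_i)+I(X;Y_j|A_i)-I(X;Y_i|A_i),\label{known}\\
R&\leq C_\Sigma-I(A_1;Y_1|X)-I(A_2;Y_2|X).\nonumber
\end{align}
Here $X$ is a scalar input with $\E X^2\leq P$, and $A_i$ is generated from $(X,Y_i)$ by an arbitrary channel.

\subsection{Estimation with side information}
From here through Section \ref{sec_messages}, $X$ is any finitely supported random vector in $\mathbb{R}^n$ with $\E|X|^2\leq\En$. For random vectors we write $\langle F,G\rangle=\E[F\cdot G]$ and $\|F\|^2=\langle F,F\rangle$.

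Let $U$ be side information with finitely many values. Let $B$ be a standard Brownian motion in $\mathbb{R}^n$, independent of all the variables introduced so far. Then $V_t=tX+B_t$ is an observation of $X$ at SNR $t$, and it is a sufficient statistic for $(V_r)_{r\leq t}$. Define
\begin{equation}
\hat X_t=\E[X|U,V_t],\quad g_t=\hat X_t-X,\quad m(t)=\|g_t\|^2 .
\end{equation}
The minimum mean square error (MMSE) $m(t)$ is nonincreasing and at most $\En$. For $s<t$, the I-MMSE identity \cite{gsv} states that
\begin{equation}
\label{immse}
H(X|U,V_s)-H(X|U,V_t)=\frac12\int_s^tm(r)\,dr .
\end{equation}
Applying it without side information, and using $I(U;V_t|V_s)\leq I(X;V_t|V_s)$, gives
\begin{equation}
\label{lipschitz}
H(U|V_s)\leq H(U|V_t)+(t-s)\En/2 .
\end{equation}

We also need the error averaged over the side information,
\begin{equation}
v_t=\E[g_t|X,B].
\end{equation}
The orthogonality principle gives $\langle g_t,-X\rangle=m(t)$ and $\|g_s-g_t\|^2=m(s)-m(t)$. Conditional expectation is an orthogonal projection, so
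\begin{equation}
\label{vfacts}
\begin{gathered}
\langle v_t,-X\rangle=m(t),\qquad \|v_t\|^2\leq m(t),\\
\|v_s-v_t\|^2\leq m(s)-m(t).
\end{gathered}
\end{equation}

\subsection{Changing the SNR}
A relay message depends on the noise of that relay. The next two lemmas allow us to work with the independent observation $V_t$ instead. The first is due to Liu and \"Ozg\"ur. It is inequality (54)--(59) in the arXiv version of \cite{liu}, with noise variance $1/(1+\tau)$.

\textbf{Lemma 1:} Let $U=f(X+Z)$ take finitely many values, where $Z\sim N(0,I_n)$ is independent of $X$. For every $\tau>0$,
\begin{equation}
H(U|V_{1+\tau})\leq(1+1/\tau)H(U|X).
\end{equation}

The second follows from the standard log-Harnack inequality for Gaussian smoothing, see e.g.\ \cite{bgl}, and from Talagrand's transportation inequality \cite{talagrand}.

\textbf{Lemma 2:} Let $W$ and $\tilde W$ be square integrable vectors, jointly distributed with $(X,U)$ in any way, and let $N\sim N(0,bI_n)$ be independent of them all. Then
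\begin{equation}
\label{smoothing}
H(X|U,\tilde W)\leq H(X|U,W+N)+\frac{\|\tilde W-W\|^2}{2b}.
\end{equation}
In the setting of Lemma 1, it follows that
\begin{equation}
\label{transfer}
H(X|X+Z)\leq H(X|U,V_{1/(1+\tau)})+H(U|X)/\tau .
\end{equation}
\textbf{Proof:} See Appendix \ref{app_smoothing}.

\section{Relay message analysis}
\label{sec_messages}
\subsection{Two copies of a message}
Let $U$ and $U'$ take finitely many values and be independent and identically distributed given $X$, with $B$ independent of $(X,U,U')$. Let $g'_t$ be the estimation error when $U'$ replaces $U$. Conditioning on $(X,B)$ gives
\begin{equation}
\label{overlap}
\langle g_s,g'_t\rangle=\langle v_s,v_t\rangle .
\end{equation}
For $s=t$ this is at least $m(t)^2/\En$, by (\ref{vfacts}) and the Cauchy--Schwarz inequality. Thus the errors of the two estimators are positively correlated. The next lemma limits this correlation when the two copies together determine $X$.

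\textbf{Lemma 3:} Let $0<s<t$ and $\lambda=t-s$. Then
\begin{align}
\lambda\langle v_s,v_t\rangle\leq{}&\frac52\int_s^t\big(m(s)-m(r)\big)dr+\frac{\lambda^2m(s)}{2t}\nonumber\\
&+H(U|V_t)+\Xi ,\label{key}
\end{align}
where $\Xi=H(X|U,U')$. For every $0<b<t$, the inequality also holds with
\begin{equation}
\label{xi2}
\Xi=H(X|U,U',V_{t-b})+\lambda^2m(s)/b .
\end{equation}
\textbf{Proof:} See Appendix \ref{app_key}.

When the entropy terms are negligible, (\ref{key}) forces $m$ to grow by order $m^2/\En$ each time the reduction in SNR is doubled. Since $m\leq\En$, this can happen only order $\En/m$ times. The following theorem makes that count precise.

\textbf{Theorem 1:} Let $U,U'$ be as above, $T\geq1$ and $0<\kappa<1$. If
\begin{equation}
\label{hyp}
H(U|V_T)+H(X|U,U')\leq\kappa\En/2 ,
\end{equation}
then
\begin{equation}
m(T-\kappa)\leq\frac{244\,\En}{\ln(1/\kappa)} .
\end{equation}
\textbf{Proof:} See Appendix \ref{app_mmse}.

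\subsection{The fronthaul spent on noise}
The entropy $H(J_i|X)$ is the part of a relay message that describes noise. We now bound it from below, with no dependence on the dimension.

\textbf{Theorem 2:} Let $X$ be finitely supported with $\E|X|^2\leq\En$. For $i=1,2$, let $Y_i=X+Z_i$ with independent standard Gaussian noises, and let $J_i=f_i(Y_i)$ take finitely many values. If $\Delta>0$ and
\begin{equation}
\label{deltahyp}
H(X|Y_1)\geq\Delta,\qquad H(X|J_1,J_2)\leq\Delta/6,
\end{equation}
then
\begin{equation}
\label{entropybound}
H(J_1|X)+H(J_2|X)\geq\frac{\Delta^2}{9000\,\En}\ln\frac{\En}{\Delta}.
\end{equation}
\textbf{Proof:} We may assume that $u=\Delta/\En<1$. Set
\[
\tau=\frac{u\ln(1/u)}{1500},\qquad T=1+\tau,\qquad\kappa=\sqrt u .
\]
Since $u\ln(1/u)\leq\sqrt u$, we have $2\tau\leq\kappa<1$. The right side of (\ref{entropybound}) is $\tau\Delta/6$. Suppose that (\ref{entropybound}) fails.

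Apply both relay mappings to each observation:
\[
U=\big(f_1(Y_1),f_2(Y_1)\big),\qquad U'=\big(f_1(Y_2),f_2(Y_2)\big).
\]
These are independent and identically distributed given $X$, and together they contain $(J_1,J_2)$. Hence $H(X|U,U')\leq\Delta/6$. Since $(X,Y_1)$ and $(X,Y_2)$ have the same law, $H(U|X)\leq\tau\Delta/6$. Lemma 1 gives $H(U|V_T)\leq\Delta/3$. The left side of (\ref{hyp}) is therefore at most $\Delta/2\leq\kappa\En/2$, and Theorem 1 gives
\[
m(T-\kappa)\leq488\,\En/\ln(1/u).
\]

On the other hand,
\[
H(X|U,V_T)\leq H(U'|V_T)+H(X|U,U')\leq\Delta/2,
\]
while (\ref{transfer}) gives $H(X|U,V_{1/(1+\tau)})\geq5\Delta/6$. Using (\ref{immse}) and $T-\kappa\leq1-\tau\leq1/(1+\tau)$, we obtain
\begin{equation}
\label{contradiction}
\frac\Delta3\leq\frac12\int_{1/(1+\tau)}^{1+\tau}m(r)\,dr\leq\tau\,m(T-\kappa).
\end{equation}
The right side is at most $488\Delta/1500<\Delta/3$, a contradiction. \hfill$\blacksquare$

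\section{Flat frequency response analysis}
\label{sec_flat}
\subsection{Upper bound on the capacity}
\textbf{Theorem 3:} For the flat channel with two relays, any $P>0$, and any link rates with $\delta=C_\Sigma-\frac12\ln(1+P)>0$,
\begin{equation}
\label{mainflat}
R^*\leq C_\Sigma-\frac{\delta^2}{10^4P}\ln\frac P\delta .
\end{equation}
\textbf{Proof:} Consider a sequence of codes with rates tending to $R^*$ and vanishing error probability. The vector $X$ is a function of the message, and the indices depend on the message only through $X$. Fano's inequality therefore gives
\begin{equation}
\label{fano}
H(X|J_1,J_2)=o(n),\quad I(X;J_1,J_2)\geq nR^*-o(n).
\end{equation}
Put $\rho=R^*-R_{DF}$, so that the gap is $\delta-\rho\geq0$. Since $I(X;Y_1)\leq nR_{DF}+o(n)$,
\begin{equation}
\label{equivocation}
H(X|Y_1)\geq n\rho-o(n).
\end{equation}
The indices are independent given $X$, so
\begin{align}
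\sum_iH(J_i|X)&=H(J_1,J_2)-I(X;J_1,J_2)\nonumber\\
&\leq n(\delta-\rho)+o(n).\label{budget}
\end{align}

The claim is trivial for $\delta\geq P$. It also holds if $\delta-\rho\geq\delta/20$, because $(\delta/P)\ln(P/\delta)\leq1$. In the remaining case $0.95\,\delta<\rho\leq\delta<P$. Apply Theorem 2 with $\En=nP$ and $\Delta=n\rho-o(n)$, and let $n\to\infty$. This gives
\[
\delta-\rho\geq\frac{\rho^2}{9000P}\ln\frac P\rho\geq\frac{\delta^2}{10^4P}\ln\frac P\delta ,
\]
as required. \hfill$\blacksquare$

Below the threshold $R^*=C_\Sigma$. Theorem 3 thus shows that, with equal links, the capacity is not twice differentiable in the link rate at the threshold.

\subsection{Comparison with the known bound}
\textbf{Proposition 1:} For the flat channel with fixed $P>0$ and $C_1=C_2$, we have $C_\Sigma-R_{UB}=O(\delta^2)$ as $\delta\downarrow0$. Consequently $R^*<R_{UB}$ for all sufficiently small $\delta>0$, and
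\begin{equation}
\frac{C_\Sigma-R_{UB}}{C_\Sigma-R^*}=O\left(\frac1{\ln(1/\delta)}\right).
\end{equation}
\textbf{Proof:} In (\ref{known}) take $X\sim N(0,P)$ and $A_i=X+\theta Z_i+N_i$, with independent standard Gaussian $N_i$. Then $I(A_i;Y_i|X)=\frac12\ln(1+\theta^2)$. Since $A_i-\theta Y_i=(1-\theta)X+N_i$, the right side of the second constraint is
\begin{multline*}
R_{DF}+\frac12\ln\frac{1+P+P/(1+\theta^2)}{1+P+P(1-\theta)^2}\\
=R_{DF}+\frac{P\theta}{1+2P}+O(\theta^2).
\end{multline*}
Choose $\theta=2\delta(1+2P)/P$. For small $\delta$ this expression exceeds $C_\Sigma$. So does the right side of the first constraint, because $C_i>R_{DF}/2$. Hence $R_{UB}\geq C_\Sigma-\ln(1+\theta^2)$, while $R_{UB}\leq C_\Sigma$ by the third constraint. The other claims follow from Theorem 3. \hfill$\blacksquare$

\section{Frequency-selective case analysis}
\label{sec_selective}
Theorem 2 involves the received signal only through its energy. We therefore do not need to split the channel into narrow bands, and the next bound covers codes and relays that operate jointly over all frequencies.

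\textbf{Theorem 4:} Consider two relays with a common filter. Let $R_{DF}$ be given by (\ref{waterpouring}) and let $P_H=P\max_f|H(f)|^2$. For any link rates with $\delta=C_\Sigma-R_{DF}>0$,
\begin{equation}
R^*\leq C_\Sigma-\frac{\delta^2}{10^4P_H}\ln\frac{P_H}\delta .
\end{equation}
\textbf{Proof:} The operator norm of $\mathsf{H}_n$ is at most $\max_f|H(f)|$, so $\E|X|^2\leq nP_H$. The derivation of (\ref{fano})--(\ref{budget}) applies to the filtered codeword $X$, whether or not $\mathsf{H}_n$ is invertible. The rest is the proof of Theorem 3 with $P_H$ in place of $P$. \hfill$\blacksquare$

\section{Multiple relay analysis}
\label{sec_many}
With more relays, two copies of a message need not determine the codeword. We can still apply Theorem 1 to two halves of the relays, and then halve repeatedly using (\ref{xi2}).

\textbf{Theorem 5:} Fix the number of relays $K\geq2$, the common filter and $P>0$. Then
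\begin{equation}
\frac{C_\Sigma-R^*}{\delta^2}\longrightarrow\infty\qquad\text{as }\delta\downarrow0,
\end{equation}
uniformly over the division of $C_\Sigma$ among the links.\\
\textbf{Proof:} See Appendix \ref{app_many}.

\section{Conclusions and outlook}
\label{sec_conclusions}
We proved that two relays with the same Gaussian channel lose at least order $\delta^2\log(1/\delta)$ of their total fronthaul rate when it exceeds the DF threshold by $\delta$. Near the threshold, part of the distance between the achievable rate and the upper bound in \cite{katz} is therefore due to the upper bound. The proof goes beyond the quadratic law by using the fact that the two relay messages, and not only one message with the other observation, determine the codeword.

The constants were not optimized. As stated, (\ref{mainflat}) improves on \cite{wops} only for extremely small $\delta$, so it is a result about the order of the gap and not a numerical improvement at practical rates. We do not claim that this order is tight. The logarithm comes from counting SNR scales in Theorem 1, and replacing $1/\ln(1/\kappa)$ there by a power of $\kappa$ would give a gap exponent below two. It would also be of interest to extend Lemma 3 to unequal filters and to discrete channels.

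\appendices
\section{Lemma 2 Proof}
\label{app_smoothing}
Let $q(x|u,y)$ be the posterior of $X$ given $U=u$ and $W+N=y$. Then $\bar q(x|u,y)=\E\,q(x|u,y+N)$ is a probability mass function in $x$. The divergence between $N(w,bI_n)$ and $N(\tilde w,bI_n)$ is $|\tilde w-w|^2/(2b)$. The variational formula for divergence therefore gives
\[
-\ln\bar q(x|u,\tilde w)\leq-\E\ln q(x|u,w+N)+\frac{|\tilde w-w|^2}{2b}.
\]
Average over $(X,U,W,\tilde W)$. The left side becomes a cross entropy, which is at least $H(X|U,\tilde W)$. This proves (\ref{smoothing}).

Now let $U=f(X+Z)$. Given $(X,U)=(x,u)$, the law of $Z$ has divergence $-\ln\Pr(U=u|X=x)$ from $N(0,I_n)$. Talagrand's inequality \cite{talagrand} states that the squared quadratic Wasserstein distance from $N(0,I_n)$ is at most twice the divergence. Coupling separately for each $(x,u)$, we obtain $Z^\circ\sim N(0,I_n)$, independent of $(X,U)$, with $\|Z-Z^\circ\|^2\leq2H(U|X)$.

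Apply (\ref{smoothing}) with $\tilde W=X+Z$, $W=X+Z^\circ$ and $b=\tau$. Since $U$ is a function of $\tilde W$ and $W+N$ has SNR $1/(1+\tau)$, we get (\ref{transfer}). \hfill$\blacksquare$

\section{Lemma 3 Proof}
\label{app_key}
Write $\Omega=\int_s^t(m(s)-m(r))\,dr$. All differential entropies below are finite, since each vector has a finite second moment and an independent Gaussian component.

\subsection{Resampling}
Given $(X,U,U',B)$, draw $X^*$ from the posterior law of $X$ given $(U,V_s)$. Put $D=X^*-X$ and
\[
\tilde V=V_t+\lambda D=V_s+\lambda X^*+(B_t-B_s).
\]
Then $X-(U,V_s)-\tilde V$ is a Markov chain, and
\begin{equation}
\label{samelaw}
(U,V_s,\tilde V)\text{ has the same law as }(U,V_s,V_t).
\end{equation}
Also $\E[D|X,U,U',B]=g_s$. The error $g_s$ is orthogonal to $V_s$ and to $B_t-B_s$, and $B_s=V_s-sX$. Hence
\begin{equation}
\label{moments}
\begin{gathered}
\|D\|^2=2m(s),\qquad\langle X,D\rangle=-m(s),\\
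\langle B_t,D\rangle=s\,m(s),\qquad\langle g'_t,D\rangle=\langle v_s,v_t\rangle ,
\end{gathered}
\end{equation}
where the last identity uses (\ref{overlap}).

\subsection{Upper bound on $h(\tilde V|U')$}
Let $p(y|u)$ be the density of $V_t$ given $U'=u$. The function $\ln p(y|u)+|y|^2/(2t)$ is convex in $y$, and its gradient is $\E[X|U'=u,V_t=y]$. Its tangent at $V_t$ gives
\begin{multline*}
-\ln p(\tilde V|U')\leq-\ln p(V_t|U')\\
+\lambda\left(B_t/t-g'_t\right)\cdot D+\frac{\lambda^2|D|^2}{2t}.
\end{multline*}
Take expectations and use (\ref{moments}) and $s+\lambda=t$. Entropy is at most cross entropy, so
\begin{equation}
\label{upper}
h(\tilde V|U')\leq h(V_t|U')+\lambda m(s)-\lambda\langle v_s,v_t\rangle .
\end{equation}

\subsection{Lower bound on $h(\tilde V|X,U)$}
By (\ref{samelaw}), $h(\tilde V|U)=h(V_t|U)$. By the Markov chain, $I(X;\tilde V|U)=I(X;V_s|U)-I(X;V_s|U,\tilde V)$. Together with (\ref{immse}), these give
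\begin{align}
h(\tilde V|X,U)-h(B_t)&=I(X;V_t|U)-I(X;\tilde V|U)\nonumber\\
&=\frac{\lambda m(s)-\Omega}2+I(X;V_s|U,\tilde V).\label{chain}
\end{align}

Let $\sigma^2=s\lambda/t$ and
\[
G=V_s-\frac st\tilde V=\Big(B_s-\frac stB_t\Big)-\sigma^2D .
\]
By (\ref{samelaw}), $G\sim N(0,\sigma^2I_n)$ is independent of $(U,\tilde V)$. Define
\begin{gather*}
\psi(u,y)=\E[\hat X_s|U=u,V_t=y],\\
F=X-\psi(U,\tilde V),\qquad\chi=\|\hat X_s-\psi(U,V_t)\|^2 .
\end{gather*}
Then $\langle G,F\rangle=\langle G,X\rangle=\sigma^2m(s)$. By the Markov chain, $X-\hat X_s$ is orthogonal to all functions of $(U,V_s,\tilde V)$. With (\ref{samelaw}), this gives $\|F\|^2=m(s)+\chi$. Apply the variational formula for divergence to the law of $G$ given $(X,U,\tilde V)$, with test function $G\cdot F$:
\begin{align}
I(X;V_s|U,\tilde V)&=I(G;X,U,\tilde V)\nonumber\\
&\geq\langle G,F\rangle-\tfrac12\sigma^2\|F\|^2\nonumber\\
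&=\tfrac12\sigma^2\big(m(s)-\chi\big).\label{dv}
\end{align}

It remains to bound $\chi$. Write $V_s=(s/t)V_t+G_1$, where $G_1\sim N(0,\sigma^2I_n)$ is independent of $(X,U,V_t)$. Let $V_s^\dagger=(s/t)V_t+G_2$, with $G_2$ a new independent copy of $G_1$, and let $\hat X_s^\dagger=\E[X|U,V_s^\dagger]$. The two estimates are independent and identically distributed given $(U,V_t)$, so $\|\hat X_s-\hat X_s^\dagger\|^2=2\chi$.

The average of $V_s$ and $V_s^\dagger$ is sufficient for the pair, and its SNR is $s^\circ=2st/(s+t)\leq(s+t)/2$. Each of the two estimates is therefore at squared distance $m(s)-m(s^\circ)$ from $\E[X|U,V_s,V_s^\dagger]$. The triangle inequality gives $\chi\leq2(m(s)-m(s^\circ))$. Since $m$ is nonincreasing, $\Omega\geq\frac\lambda2(m(s)-m(s^\circ))$. Thus $\sigma^2\chi\leq\lambda\chi\leq4\Omega$.

Substituting this and $\sigma^2=\lambda-\lambda^2/t$ into (\ref{chain}) and (\ref{dv}),
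\begin{equation}
\label{lower}
h(\tilde V|X,U)\geq h(B_t)+\lambda m(s)-\frac52\Omega-\frac{\lambda^2m(s)}{2t}.
\end{equation}

\subsection{Combining the bounds}
Given $X$, the copy $U'$ is independent of $(U,\tilde V)$. Hence $h(\tilde V|X,U')\geq h(\tilde V|X,U)$. The terms $\lambda m(s)$ in (\ref{upper}) and (\ref{lower}) cancel, and
\begin{align*}
H(X|U',\tilde V)&\geq I(X;V_t|U')-I(X;\tilde V|U')\\
&\geq\lambda\langle v_s,v_t\rangle-\frac52\Omega-\frac{\lambda^2m(s)}{2t}.
\end{align*}
On the other hand, (\ref{samelaw}) gives $H(U|\tilde V)=H(U|V_t)$, so
\[
H(X|U',\tilde V)\leq H(U|V_t)+H(X|U,U',\tilde V).
\]
The last term is at most $H(X|U,U')$, which proves (\ref{key}).

For (\ref{xi2}), bound that term instead by (\ref{smoothing}), with side information $(U,U')$, $W=V_t$ and $\tilde W=\tilde V$. Here $\|\tilde V-V_t\|^2=2\lambda^2m(s)$, and $V_t+N$ has SNR $t^2/(t+b)\geq t-b$. \hfill$\blacksquare$

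\section{Theorem 1 Proof}
\label{app_mmse}
We may assume that $\ln(1/\kappa)>244$ and $m(T-\kappa)>0$. Let $L=\lfloor\log_2(1/\kappa)\rfloor\geq\ln(1/\kappa)$. For $0\leq i<L$ define
\[
\kappa_i=2^i\kappa,\quad t_i=T-\kappa_i,\quad a_i=\frac{m(t_i)}{\En},\quad w_i=\frac{v_{t_i}}{\sqrt\En}.
\]
Then $t_i\geq1/2$, $\sum_i\kappa_i\leq1$, and $0<a_0\leq a_1\leq\dots\leq1$. It suffices to show that $L\leq244/a_0$.

\subsection{Pairs of scales}
For $i<j$ apply Lemma 3 with $s=t_j$ and $t=t_i$, so that $\kappa_j/2\leq\lambda\leq\kappa_j$. By (\ref{hyp}) and (\ref{lipschitz}), the two entropy terms sum to at most $\kappa_i\En$.

Put $d_l=a_{l+1}-a_l$. For $r\in[t_{p+1},t_p]$ with $i\leq p<j$, we have $m(s)-m(r)\leq\En\sum_{l=p}^{j-1}d_l$. The integral in (\ref{key}) is thus at most $\En\sum_{l=i}^{j-1}\kappa_{l+1}d_l$. Dividing (\ref{key}) by $\lambda\En$ gives
\begin{equation}
\label{pairs}
\langle w_i,w_j\rangle\leq5\sum_{l=i}^{j-1}2^{l+1-j}d_l+\kappa_ja_j+2^{i-j+1}.
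\end{equation}

\subsection{Scales with comparable MMSE}
Fix an integer $k\geq1$, and set $a=2^{-k}$ and $\ell=2k+2$. The indices with $a<a_i\leq2a$ form an interval $\mathcal I$. Let $M$ be its size. We claim that $M\leq61/a$.

Assume that $\mathcal I$ is not empty. In this subsection all indices range over $\mathcal I$. Define
\[
\beta_j=5\sum_{l<j}2^{l+1-j}d_l+\kappa_ja_j .
\]
The total increase of $a_i$ over $\mathcal I$ is at most $a$, so $\sum_j\beta_j\leq10a+2a=12a$. By (\ref{pairs}),
\begin{equation}
\label{far}
\langle w_i,w_j\rangle\leq\beta_j+a^2/2\qquad\text{if }j-i\geq\ell .
\end{equation}

If both $i$ and $i+\ell$ lie in $\mathcal I$, then (\ref{vfacts}) and (\ref{far}) give
\begin{align*}
\|w_i\|^2&\leq\|w_i-w_{i+\ell}\|^2+2\langle w_i,w_{i+\ell}\rangle\\
&\leq(a_{i+\ell}-a_i)+2\beta_{i+\ell}+a^2 .
\end{align*}
The differences $a_{i+\ell}-a_i$ sum to at most $\ell a$. At most $\ell$ indices remain, and for them $\|w_i\|^2\leq2a$. Therefore
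\begin{equation}
\label{norms}
\sum_i\|w_i\|^2\leq(3\ell+24)a+Ma^2 .
\end{equation}

By (\ref{vfacts}), each $w_i$ has inner product at least $a$ with the vector $-X/\sqrt\En$, whose norm is at most one. Hence $\|\sum_iw_i\|^2\geq M^2a^2$. Expand this square. By (\ref{far}), the pairs with $|i-j|\geq\ell$ contribute at most $24Ma+M^2a^2/2$. The other pairs contribute at most $2\ell\sum_i\|w_i\|^2$. Using (\ref{norms}),
\[
\tfrac12(Ma)^2\leq(24+2\ell a)Ma+6\ell^2a+48\ell a .
\]
For all $k\geq1$ we have $\ell a\leq2$ and $\ell^2a\leq9$. Thus $(Ma)^2\leq56Ma+300$, which gives $Ma\leq61$.

\subsection{Counting all scales}
Choose $k_0$ with $2^{-k_0}<a_0\leq2^{1-k_0}$. Every index $0\leq i<L$ belongs to one of the intervals with $k\leq k_0$. Hence
\[
L\leq61\sum_{k=1}^{k_0}2^k\leq122\cdot2^{k_0}\leq\frac{244}{a_0},
\]
which completes the proof. \hfill$\blacksquare$

\section{Theorem 5 Proof}
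\label{app_many}
By adding relays with links of rate zero, we may assume that $K$ is a power of two.

\subsection{Halving the number of copies}
Let $U_1,\dots,U_K$ take finitely many values and be independent and identically distributed given $X$. Let $m_k(t)$ be the MMSE of $X$ given $(U_1,\dots,U_k,V_t)$. For $T\geq1$ consider the condition
\begin{equation}
\label{hypK}
2K\,H(U_1|V_T)+H(X|U_1,\dots,U_K)\leq\kappa\En/2 .
\end{equation}
We claim the following for $k=K/2,K/4,\dots,1$. For every $\theta>0$ there is $\kappa_*>0$, depending only on $(K,k,\theta)$, such that (\ref{hypK}) with $0<\kappa\leq\kappa_*$ implies $m_k(T-\kappa)\leq\theta\En$.

For $k=K/2$ this follows from Theorem 1. Assume it for $2k$, and take $U=(U_1,\dots,U_k)$ and $U'=(U_{k+1},\dots,U_{2k})$. Choose an integer $L\geq\max(2,8/\theta^2)$ and put $\kappa_i=L^i\kappa$. Condition (\ref{hypK}) remains true when $\kappa$ is increased. For sufficiently small $\kappa$ we therefore have
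\[
\kappa_{L+1}\leq\tfrac12,\qquad m_{2k}(T-\kappa_{L+1})\leq\En/L^2 .
\]

Since $m_k\leq\En$, there is an index $0\leq i<L$ for which $s=T-\kappa_{i+1}$ and $t=T-\kappa_i$ satisfy $m_k(s)-m_k(t)\leq\En/L$. Apply Lemma 3 with (\ref{xi2}) and $b=L\lambda$. Here $\kappa_{i+1}/2\leq\lambda\leq1/(2L)$ and $t-b\geq T-\kappa_{i+2}$. By (\ref{immse}),
\begin{align*}
H(X|U,U',V_{t-b})&\leq H(X|V_T)+\frac{\kappa_{i+2}\En}{2L^2}\\
&\leq H(X|V_T)+\lambda\En/L .
\end{align*}
The sum $H(U|V_T)+H(X|V_T)$ is at most the left side of (\ref{hypK}). With (\ref{lipschitz}), this gives
\[
H(U|V_t)+H(X|V_T)\leq\kappa_i\En\leq2\lambda\En/L .
\]
The first two terms on the right of (\ref{key}) are at most $\frac52\lambda\En/L$ and $\frac12\lambda\En/L$, and $\lambda^2m_k(s)/b\leq\lambda\En/L$. Altogether $\langle v_s,v_t\rangle\leq7\En/L$.

On the other hand, by (\ref{vfacts}),
\begin{align*}
2\langle v_s,v_t\rangle&=\|v_s\|^2+\|v_t\|^2-\|v_s-v_t\|^2\\
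&\geq2m_k(T-\kappa)^2/\En-\En/L .
\end{align*}
Thus $m_k(T-\kappa)^2\leq8\En^2/L\leq\theta^2\En^2$, and the claim follows.

\subsection{Application to codes}
Suppose that the gap is $O(\delta^2)$ along some sequence of link rates with $\delta\downarrow0$. The relations (\ref{fano})--(\ref{budget}) hold with $K$ indices in place of two. Put $\En=nP_H$, $\Delta=n\delta/2$ and $u=\Delta/\En$. Then there is a constant $A\geq1$ such that, for each small $\delta$ in the sequence, a sufficiently long code satisfies
\begin{gather*}
H(X|Y_1)\geq\Delta,\qquad H(X|J_1,\dots,J_K)\leq\Delta/6,\\
\textstyle\sum_iH(J_i|X)\leq Au\Delta .
\end{gather*}

Let $U_i=(f_1(Y_i),\dots,f_K(Y_i))$, and set $\tau=12KAu$, $T=1+\tau$ and $\kappa=2\tau$. Then $H(U_1|X)\leq\tau\Delta/(12K)$. For small $\delta$ we have $\kappa<1$, and Lemma 1 gives $H(U_1|V_T)\leq\Delta/(6K)$. The left side of (\ref{hypK}) is thus at most $\Delta/2\leq\kappa\En/2$. In particular $H(X|U_1,V_T)\leq\Delta/2$.

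By (\ref{transfer}), $H(X|U_1,V_{1/(1+\tau)})\geq5\Delta/6$. As in (\ref{contradiction}), it follows that
\[
m_1(T-\kappa)\geq\frac{\Delta}{3\tau}=\frac{\En}{36KA}.
\]
Since $\kappa\to0$ along the sequence, this contradicts the claim for $k=1$. \hfill$\blacksquare$

\end{document}
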